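# All limit laws of the likelihood ratio for many weak independent Gaussian channels

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G10; secondary 62G20, 60F05.

*Key words and phrases:* signal detection, minimax testing, detection boundary, infinitely divisible distributions, Föllmer drift.

## Abstract

For a sparse Gaussian mean with three-point priors, Ingster found three kinds of limit law for the log-likelihood ratio: Gaussian, degenerate, and a special infinitely divisible family. We determine all limit laws for product priors when the coordinates are replaced by Gaussian channels of arbitrary, possibly growing, dimension. The prior in each channel is arbitrary, provided that no single channel is informative in the limit.

The limits are exactly the convolutions of a Gaussian part, a degenerate part and a Poisson part. The jumps of the Poisson part have the form $\log(1+\int t^{-a}\mu(da))$, where $t>0$ has Lebesgue intensity and the mark $\mu$ is a measure on $(1/2,1)$. The same description holds jointly for finitely many priors, and every such law already occurs for one-dimensional channels. In particular, the limit likelihood ratio is lognormal, constant, or of infinite variance.

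We deduce the complete list of limits of the minimax error probability when $k$ of $n$ channels carry a signal from an orbit of a compact group, with $k\to\infty$ and $k\le n/2$.

## 1 Introduction

### 1.1 Setting

Suppose that we observe
$$x_i=v_i+\xi_i\in R^{d_{n,i}},\qquad i=1,\dots,N_n,$$
where the $\xi_i$ are independent standard Gaussian vectors. The dimensions $d_{n,i}$ of the channels are finite but otherwise unrestricted. The null hypothesis is $H_0:v=(v_1,\dots,v_{N_n})=0$, and $P_0,E_0$ refer to it. Limits are taken as $n\to\infty$.

For a set $V_n$ of signals, $\beta_n(\alpha,V_n)$ denotes the minimax probability of a type II error among tests of level $\alpha\in(0,1)$. For a prior $\pi^n$, the corresponding quantity for the mixture alternative is $\beta_n(\alpha,P_{\pi^n})$.

If $\pi^n=\prod_i\pi_{n,i}$, the log-likelihood ratio is
$$l_n=\sum_i\log L_{n,i}(x_i),\qquad L_{n,i}(x)=\int e^{\langle v,x\rangle-\|v\|^2/2}\,\pi_{n,i}(dv).\tag{1.1}$$
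We call the channels *weak* if
$$\max_iE_0|L_{n,i}-1|\to0.\tag{A}$$

Put
$$\varphi(z)=\min(z^2,|z|),\qquad S_n=\sum_iE_0\,\varphi(L_{n,i}-1).$$
For $z\ge-1$ we have $c_0\varphi(z)\le(\sqrt{1+z}-1)^2\le\varphi(z)$ with an absolute $c_0>0$. Hence $E_0e^{l_n/2}\le e^{-c_0S_n/2}$. If $S_n\to\infty$, then $l_n\to-\infty$ under $H_0$ and both error probabilities of the test $\{l_n>0\}$ vanish. So $S_n=O(1)$ whenever $l_n$ converges in law. For identical channels with $N_n\to\infty$, this bound implies (A).

Our question is which laws can be limits of $l_n$ under $H_0$, given (A). The limit law determines the limit of $\beta_n(\alpha,P_{\pi^n})$ for every $\alpha$.

### 1.2 Discussion

Ingster (1997) studied scalar channels with the prior $(1-h_n)\delta_0+\frac{h_n}2(\delta_{b_n}+\delta_{-b_n})$. Ingster (1998) showed that these priors govern minimax detection for an $l_q^n$-ball with an $l_p^n$-ball removed. Three types of limit appear in those papers:

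- the Gaussian law $N(-u^2/2,u^2)$, with error probability $\Phi(t_\alpha-u)$, where $t_\alpha=\Phi^{-1}(1-\alpha)$;
- a constant $-\lambda$, with error probability $(1-\alpha)e^{-\lambda}$;
- an infinitely divisible law whose Lévy measure has tail $c(e^x-1)^{-\tau}$, $1<\tau<2$.

Later work treated unknown $b_n,h_n$ (Ingster, 2001, 2002; Donoho and Jin, 2004), other mixtures (Cai, Jeng and Jin, 2011; Cai and Wu, 2014), and channels containing functions (Ingster and Lepski, 2003; Gayraud and Ingster, 2012). See also Ingster and Suslina (2003, Chapter 8).

That the limits are infinitely divisible is classical (Le Cam, 1986; Janssen, Milbrodt and Strasser, 1985). The closest work is that of Ditzhaus and Janssen (2018), who describe the limits for general sparse mixtures through their Lévy–Khintchine triplets. This general theory does not use the Gaussian form of the noise. It allows, for example, compound Poisson limits and bounded jumps. To our knowledge, the Lévy measures that Gaussian noise permits have not been determined.

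For identical scalar channels the mechanism is visible in Ingster's computation. Large values of $L_{n,i}$ occur far out on the line. There the Gaussian density is locally exponential, while $L_{n,i}$ is a Laplace transform.

A channel of growing dimension may instead contain a low-rank tensor, a subgraph or a path. Its likelihood ratio is then the partition function of a disordered system. The tail of this partition function usually cannot be computed, and the event that it is large has no evident direction.

We show that such channels nevertheless produce no new limit laws. The main tool is Lemma 3.1. It attaches to any rare Gaussian event a random direction along which the Gaussian measure behaves like $e^{-s}ds$.

The lemma uses the drift of Föllmer (1985). Perturbing a path along this drift and applying Girsanov's theorem is an idea of Eldan and Lee (2018), refined by Lehec (2016), who obtain tail bounds from it. We stop the drift so that the Girsanov factor is asymptotically constant on the event. This leads to an exact representation of the Lévy measure.

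Our results describe the set of possible limits; they do not compute the parameters for a given channel. The minimax theorem concerns finite unions of orbits, not arbitrary sets.

Section 2 states the results, and Sections 3–7 prove them.

## 2 Main results

### 2.1 The limit laws

We treat $m\ge1$ product priors at once, since this is needed for composite alternatives. For $z\in R^m$ write $|z|=\sum_j|z_j|$.

Let $\mathcal M_m$ be the set of tuples $\mu=(\mu_1,\dots,\mu_m)$ of nonnegative measures on $[1/2,1]$ whose sum $\bar\mu$ has mass one. It is compact in the weak topology. Put
$$z_\mu(t)=\Big(\int t^{-a}\mu_j(da)\Big)_{j\le m},\qquad t>0.$$
For a finite measure $\rho$ on $\mathcal M_m$, let $\nu_\rho$ be the image of $\rho(d\mu)\,dt$ under $(\mu,t)\mapsto z_\mu(t)$. Since $|z_\mu(1)|=1$,
$$\int\varphi(|z|)\,\nu_\rho(dz)=\int\Big[\int\frac{\bar\mu(da)}{1-a}+\iint\frac{\bar\mu(da)\bar\mu(da')}{a+a'-1}\Big]\rho(d\mu).\tag{2.1}$$
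We call $\rho$ *admissible* if (2.1) is finite. In that case $\rho$-almost every $\bar\mu$ is carried by $(1/2,1)$.

The normalization of $\bar\mu$ is only a convention, since it can be restored by rescaling $t$. In particular, the class of measures $\nu_\rho$ is invariant under the maps $z\mapsto cz$, $c>0$.

For $\theta\in R^m$ put
$$F_\theta(z)=\prod_j(1+z_j)^{\mathrm i\theta_j}-1-\mathrm i\langle\theta,z\rangle .$$
Let $\Gamma$ be a positive semidefinite $m\times m$ matrix, let $\lambda\in[0,\infty)^m$, and let $\rho$ be admissible. Denote by $D(\Gamma,\lambda,\rho)$ the law on $R^m$ with characteristic function $e^{\psi(\theta)}$, where
$$\psi(\theta)=-\tfrac12\langle\Gamma\theta,\theta\rangle-\mathrm i\sum_j\theta_j\big(\tfrac12\Gamma_{jj}+\lambda_j\big)+\int F_\theta\,d\nu_\rho.\tag{2.2}$$
Let $\mathcal D_m$ be the class of these laws.

For $m=1$, Ingster's three types are $D(u^2,0,0)$, $D(0,\lambda,0)$, and $D(0,0,\rho)$ with $\rho$ a mass $c$ at the point $\mu=\delta_{1/\tau}$.

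### 2.2 The classification

Given product priors $\pi^{n,1},\dots,\pi^{n,m}$, we now write $l_n\in R^m$ for the vector of their log-likelihood ratios, and $S_{n,j}$ for the corresponding sums $S_n$.

**Theorem 1.** *Fix $m\ge1$.*

*1. Necessity. Suppose that each of the $m$ product priors satisfies (A) and $S_{n,j}=O(1)$. Then every subsequence has a further subsequence along which the $P_0$-law of $l_n$ converges to a member of $\mathcal D_m$. In particular, under (A) every limit law of $l_n$ on $R^m$ belongs to $\mathcal D_m$.*

*2. Sufficiency. Every member of $\mathcal D_m$ is the limit law of $l_n$ for some product priors that satisfy (A), with all $d_{n,i}=1$.*

The first corollary shows how rigid the jump part is.

**Corollary 2.1.** *Let $\zeta$ have the law $D(u^2,\lambda,\rho)\in\mathcal D_1$ with $\rho\ne0$. Put $\bar\nu(y)=\nu_\rho((y,\infty))$ for $y>0$.*

*1. The function $\bar\nu$ is positive, $y\bar\nu(y)$ is nonincreasing, $y^2\bar\nu(y)$ is nondecreasing, and $\log\bar\nu$ is a convex function of $\log y$.*

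*2. The Lévy measure of $\zeta$ is carried by $(0,\infty)$ and has infinite mass and unbounded support. Moreover, $Ee^{2\zeta}=\infty$.*

The convexity in part 1 is what Ehrhard's (1983) inequality suggests. Our proof does not use that inequality.

**Remark 2.1.** Superpositions of Ingster's laws do not exhaust $\mathcal D_1$. If $\rho=\delta_\mu$ and $\mu$ is not a point mass, then $\bar\nu$ is not a mixture of the powers $y^{-\tau}$, $1\le\tau\le2$.

### 2.3 Gaussian case

Ingster's method of lower bounds minimizes
$$u_n^2=\sum_i\iint\big(e^{\langle v,v'\rangle}-1\big)\,\pi_{n,i}(dv)\pi_{n,i}(dv')=\sum_iE_0(L_{n,i}-1)^2,$$
and then obtains asymptotic normality under additional conditions on the priors. For weak channels, normality needs no such conditions.

**Corollary 2.2.** *Let $m=1$ and assume (A).*

*1. If $u_n=O(1)$, then every subsequential limit law of $l_n$ is $N(-u^2/2,u^2)$, where $u\le\liminf u_n$ along that subsequence. Whether or not $u_n$ is bounded,*
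$$\beta_n(\alpha,P_{\pi^n})\ge\Phi(t_\alpha-u_n)+o(1).$$

*2. If $P_0(\max_iL_{n,i}>C)\to0$ for a single constant $C$, then every limit law of $l_n$ is $N(-u^2/2-\lambda,u^2)$ for some $u,\lambda\ge0$.*

### 2.4 Dependent signals

For a prior $\pi^n$ that is not a product, (1.1) remains true if $\pi_{n,i}$ is the posterior law of $v_i$ given $\mathcal F_{i-1}=\sigma(x_1,\dots,x_{i-1})$.

**Corollary 2.3.** *Let $\pi^n$ be arbitrary priors, and let $D$ be a law on $R$ with characteristic function $\hat D$. Suppose that, in $P_0$-probability,*
$$\max_iE_0\big(|L_{n,i}-1|\,\big|\,\mathcal F_{i-1}\big)\to0,\qquad\prod_iE_0\big(L_{n,i}^{\mathrm i\theta}\,\big|\,\mathcal F_{i-1}\big)\to\hat D(\theta)\ \text{ for each }\theta .$$
*Then $D\in\mathcal D_1$, and $l_n$ converges in law to $D$.*

### 2.5 Minimax detection

Take $n$ channels of a common dimension $d_n$. Let $G_n$ be a compact group of orthogonal transformations of $R^{d_n}$, and let $w_{n,1},\dots,w_{n,m}\in R^{d_n}$.

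Let $V_{n,j}$ consist of the signals for which some $k_{n,j}$ of the $v_i$ lie in the orbit $G_nw_{n,j}$ and the others vanish. Put $V_n=\bigcup_{j\le m}V_{n,j}$ and assume
$$k_{n,j}\to\infty,\qquad k_{n,j}\le n/2.\tag{2.3}$$
Examples of orbits are spheres, the cyclic shifts of a template, the matrices with given singular values, and the copies of a weighted graph.

If $\zeta$ has the law $D\in\mathcal D_m$, put
$$\beta(\alpha;D)=\max_{p,\;0\le c\le1/\alpha}\Big[E\min\Big(\sum_jp_je^{\zeta_j},c\Big)-c\alpha\Big],\tag{2.4}$$
where $p$ runs over probability vectors. For $m=1$ this is the Neyman–Pearson error probability of the limit problem.

**Theorem 2.**

*1. Necessity. Fix $m$ and assume (2.3). Every subsequence has a further subsequence along which either $\beta_n(\alpha,V_n)\to0$ for all $\alpha$, or*
$$\beta_n(\alpha,V_n)\to\beta(\alpha;D)\quad\text{for all }\alpha\in(0,1),$$
*where $D\in\mathcal D_{m'}$ for some $1\le m'\le m$.*

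*2. Sufficiency. For every $D\in\mathcal D_1$ there are problems of this form, with $m=1$ and (2.3), such that $\beta_n(\alpha,V_n)\to\beta(\alpha;D)$ for all $\alpha$.*

## 3 A direction attached to a rare event

Let $\gamma$ be the standard Gaussian measure on $R^d$.

**Lemma 3.1.** *Let $H\ge1$, and let $A\subset R^d$ be a Borel set with $\gamma(A)\le e^{-H}$. There exist a standard Gaussian vector $\xi$, a random vector $W$ and random variables $I,q$, all on one probability space, such that*
$$-H^{-1/2}\le I\le1,\qquad0\le q\le4/H,\qquad P(\xi\in A,\ I\ne1)\le e^{-\sqrt H}\gamma(A),\tag{3.1}$$
*and, for every $s\in R$ and every Borel $f\ge0$,*
$$E\,f(\xi+sW)\,e^{-sI-s^2q/2}=Ef(\xi).\tag{3.2}$$

*Proof.* If $\gamma(A)=0$, take $W=0$ and $I=q=0$. Otherwise let $B_t$, $t\le1$, be a Brownian motion in $R^d$. Put $\xi=B_1$ and
$$Y_t=P(B_1\in A\mid B_r,\ r\le t)/\gamma(A).$$
This is a continuous martingale with $Y_0=1$.

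Let $\sigma_0$ be the first time at which $Y$ equals $e^{-\sqrt H}$, with $\sigma_0=1$ if there is none. By the martingale representation theorem and Itô's formula, there is a predictable process $b$ with
$$\log Y_t=\int_0^t\langle b,dB\rangle-\frac12\int_0^t\|b\|^2dr,\qquad t\le\sigma_0 .$$
Let $\sigma$ be the minimum of $\sigma_0$ and the first time at which the stochastic integral equals $H$. Define
$$W=\frac1H\int_0^\sigma b\,dr,\qquad I=\frac1H\int_0^\sigma\langle b,dB\rangle,\qquad q=\frac1{H^2}\int_0^\sigma\|b\|^2dr .$$

Then $I\le1$ and $HI-H^2q/2=\log Y_\sigma\ge-\sqrt H$. It follows that $I\ge-H^{-1/2}$ and $H^2q/2\le H+\sqrt H\le2H$.

By optional stopping, the probability that $\xi\in A$ and $Y$ reaches $e^{-\sqrt H}$ is at most $e^{-\sqrt H}\gamma(A)$. If $\xi\in A$ and $Y$ does not reach that level, then $\log Y_1=-\log\gamma(A)\ge H$. In that case the stochastic integral reaches $H$, so $I=1$. This proves (3.1).

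Since $q$ is bounded, Girsanov's theorem applies. Under the measure $e^{-sI-s^2q/2}P$, the process $B_t+sH^{-1}\int_0^{t\wedge\sigma}b\,dr$ is a Brownian motion. Its value at $t=1$ is $\xi+sW$, which proves (3.2). ∎

## 4 The Lévy measure

In this section and the next, $L_{n,i}\in R^m$ is the vector of likelihood ratios in channel $i$, and $\mathbf 1=(1,\dots,1)$. Put $Z_{n,i}=L_{n,i}-\mathbf 1$. Let $\nu_n$ be the sum over $i$ of the $P_0$-laws of the $Z_{n,i}$. We write $\nu(f)=\int f\,d\nu$.

Under the assumptions of Theorem 1, part 1, we have $\nu_n(\varphi(|z|))\le C$. So along a subsequence there is a measure $\nu$ on $[-1,\infty)^m\setminus\{0\}$ such that $\nu_n(f)\to\nu(f)$ for every bounded continuous $f$ vanishing near $0$. It satisfies
$$\nu(\varphi(|z|))\le C,\qquad\nu(|z|\ge y)\le C/\varphi(y).\tag{4.1}$$

**Proposition 4.1.** *There is an admissible $\rho$ with $\nu=\nu_\rho$.*

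We restrict each likelihood ratio to the line supplied by Lemma 3.1, pass to the limit, and then average along the line.

### 4.1 Likelihood ratios along random lines

Put
$$\delta_n=\max\big(n^{-1},\max_iE_0|Z_{n,i}|\big),\qquad H_n=\tfrac12\log(1/\delta_n),\qquad A_{n,i}=\{|Z_{n,i}|>1/H_n\}.$$
By (A), $H_n\to\infty$, and we may assume $H_n\ge2$. Markov's inequality gives
$$\gamma(A_{n,i})\le H_ne^{-2H_n}\le e^{-H_n},\qquad\sum_i\gamma(A_{n,i})\le CH_n^2.\tag{4.2}$$

Let $\mathcal L$ be the set of everywhere finite functions $s\mapsto\int e^{as}M(da)$, where $M$ is a nonnegative measure on $R$. We give $\mathcal L$ the topology of locally uniform convergence. Bounds at all integers $s$ make the measures $M$ tight and the exponentials uniformly integrable. Hence $\mathcal L$ is closed in $C(R)$, and every set $\{\Lambda\in\mathcal L:\Lambda(k)\le C_k\text{ for all }k\in\mathbb Z\}$ is compact.

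Apply Lemma 3.1 to $A_{n,i}$ with $H=H_n$, and put
$$\Lambda(s)=L_{n,i}(\xi+sW).$$
By (1.1), $\Lambda\in\mathcal L^m$, with exponents $a=\langle v,W\rangle$. Let $K_n$ be the sum over $i$ of the laws of $(\Lambda,I)$ on $\mathcal L^m\times[-1,1]$. By (3.1) and (3.2), for every Borel set $B$,
$$K_n\big(\Lambda(s)-\mathbf 1\in B\big)\le e^{|s|+s^2}\nu_n(B).\tag{4.3}$$

The total mass of $K_n$ need not stay bounded, so we introduce the weight
$$g(\Lambda)=\sum_{k\in\mathbb Z}e^{-2|k|-k^2}\min\big(|\Lambda(k)-\mathbf 1|^2,1\big).$$
It is bounded and continuous. Because the components of $\Lambda$ are convex, $g(\Lambda)\to0$ implies $\Lambda\to\mathbf 1$ locally uniformly.

By (4.3) the measures $gK_n$ have bounded mass. They are also tight, because $\nu_n(|z|>y)\le C/y$ for $y\ge1$. Take a weak limit along a subsequence, and divide it by $g$ on $\{\Lambda\not\equiv\mathbf 1\}$. This defines a $\sigma$-finite measure $K$ on $\{\Lambda\not\equiv\mathbf 1\}$.

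We have $K_n(f)\to K(f)$ for every bounded continuous $f$ that vanishes on some set $\{g<\varepsilon\}$. This includes the functions $f_1(\Lambda(s)-\mathbf 1)f_2(I)$, where $f_1,f_2$ are bounded and continuous and $f_1$ vanishes near $0$.

The measure $K$ has three properties.

**(K1)** $0\le I\le1$ almost everywhere. This follows from (3.1).

**(K2)** For every $s$, the image of $e^{-sI}K$ under $\Lambda(s)-\mathbf 1$ equals $\nu$ outside the origin. To see this, sum (3.2) over $i$ and use $q\le4/H_n\to0$.

**(K3)** $I=1$ almost everywhere on $\{\Lambda(0)\ne\mathbf 1\}$. Indeed, for $f_1\ge0$ as above and large $n$, (3.1) and (4.2) give
$$K_n\big(f_1(\Lambda(0)-\mathbf 1)(1-I)\big)\le2\|f_1\|_\infty CH_n^2e^{-\sqrt{H_n}}\to0 .$$

### 4.2 The possible exponents

Write $\Lambda_j(s)=\int e^{as}M_j(da)$.

**Lemma 4.1.** *For $K$-almost every $(\Lambda,I)$, we have $I=1$ and $M_j=\delta_0+M_j'$, where $M_j'\ge0$ is carried by $[1/2,1]$.*

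*Proof.* *Step 1: there are no negative exponents.* For $s\le0$, (K1) and (K2) give
$$K(\Lambda_j(s)>1+y)\le\nu(z_j>y).$$
If $M_j$ charges $(-\infty,0)$, then $\Lambda_j(s)\to\infty$ as $s\to-\infty$. By Fatou's lemma, this event has $K$-measure at most $\nu(z_j>y)$ for every $y>0$. So it is null. Hence almost everywhere $\Lambda_j$ is nondecreasing and $\Lambda_j(-\infty)=M_j(\{0\})$.

*Step 2: the limit at $-\infty$ on $\{I=1\}$.* By (K2),
$$K\big(I=1,\ |\Lambda(s)-\mathbf 1|>\varepsilon\big)\le e^s\nu(|z|>\varepsilon).$$
Letting $s\to-\infty$ and using Fatou's lemma, we get $\Lambda(-\infty)=\mathbf 1$ almost everywhere on $\{I=1\}$.

*Step 3: $I=1$ almost everywhere.* By Steps 1 and 2, $\Lambda(0)\ge\mathbf 1$ componentwise on $\{I=1\}$. By (K3), the same holds almost everywhere. Now (K2) with $s=0$ shows that $\nu$ is carried by $[0,\infty)^m$.

Apply (K2) for all negative integers $s$. It gives $\Lambda(s)\ge\mathbf 1$ almost everywhere, and so $M_j(\{0\})\ge1$ for all $j$. If in addition $\Lambda(0)=\mathbf 1$, then every $M_j$ equals $\delta_0$ and $\Lambda\equiv\mathbf 1$, which is excluded. Thus $\Lambda(0)\ne\mathbf 1$ almost everywhere.

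By (K3) we get $I=1$. By Step 2, $M_j=\delta_0+M_j'$ with $M'_j$ carried by $(0,\infty)$.

*Step 4: the support.* Put $z(s)=\Lambda(s)-\mathbf 1$ and $M'=\sum_jM_j'\ne0$. Then $|z(s)|=\int e^{as}M'(da)$, and (K2) becomes
$$K(z(s)\in B)=e^s\nu(B),\qquad s\in R.\tag{4.4}$$
Fix $\delta\in(0,1/2)$.

On the event $\{M'([1+\delta,\infty))\ge\delta\}$ we have $|z(s)|\ge\delta e^{(1+\delta)s}$ for $s>0$. By (4.4) and (4.1), this event has measure at most $C\delta^{-1}e^{-\delta s}$ for all large $s$. So it is null.

On the event $\{M'((0,\frac12-\delta])\ge\delta\}$ we have $|z(s)|\ge\delta e^{(1/2-\delta)s}$ for $s<0$. This event has measure at most $C\delta^{-2}e^{2\delta s}$ for all $s<0$. So it is null as well.

Letting $\delta\to0$ completes the proof. ∎

### 4.3 Averaging along the line

The function $|z(s)|$ increases strictly from $0$ to $\infty$. Let $r$ be the root of $|z(r)|=1$, and put $\mu_j(da)=e^{ar}M'_j(da)$. Then $\mu\in\mathcal M_m$ and
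$$z(s)=z_\mu(e^{r-s}).$$
Put $\kappa=\nu(|z|>1)$. By (4.4), $K(r<s)=\kappa e^s$. So the image of $e^{-r}K$ under $r$ is $\kappa$ times Lebesgue measure.

For $T>0$, let $\rho_T$ be the image under $\mu$ of the measure $T^{-1}e^{-r}1_{\{0\le r\le T\}}K$. It has mass $\kappa$.

Let $f$ be continuous and supported in $\{e^{-b}\le|z|\le e^b\}$. Since $\big|\log|z_\mu(t)|\big|\ge\frac12|\log t|$, we have $f(z_\mu(t))=0$ unless $|\log t|\le2b$. Therefore
$$J_f(\mu)=\int_0^\infty f(z_\mu(t))\,dt$$
is continuous on $\mathcal M_m$.

Average (4.4) over $s\in[0,T]$ and substitute $t=e^{r-s}$:
$$\nu(f)=\frac1T\int_0^Te^{-s}K\big(f(z(s))\big)\,ds=\frac1T\int e^{-r}\Big[\int_{e^{r-T}}^{e^r}f(z_\mu(t))\,dt\Big]dK .$$
The bracket equals $J_f(\mu)$ when $2b\le r\le T-2b$. It vanishes when $r\notin[-2b,T+2b]$, and it is always bounded by $e^{2b}\|f\|_\infty$. Consequently
$$\nu(f)=\rho_T(J_f)+O(1/T).$$

By compactness, $\rho_T$ converges weakly to some $\rho$ along a sequence $T\to\infty$. Then $\nu(f)=\rho(J_f)=\nu_\rho(f)$ for every such $f$. Thus $\nu=\nu_\rho$, and $\rho$ is admissible by (4.1). This proves Proposition 4.1. ∎

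## 5 Proof of Theorem 1

### 5.1 Necessity

We keep the subsequence of Section 4. Since $E_0Z_{n,i}=0$,
$$E_0e^{\mathrm i\langle\theta,l_n\rangle}=\prod_i\big(1+E_0F_\theta(Z_{n,i})\big).$$
We have $|F_\theta(z)|\le C_\theta\varphi(|z|)$. So the terms $E_0F_\theta(Z_{n,i})$ tend to zero uniformly, and the sum of their moduli is bounded. The product is therefore $\exp(\nu_n(F_\theta))+o(1)$.

Let $\chi$ be continuous, with values in $[0,1]$, equal to $1$ near $0$ and supported in $\{|z|<1/2\}$. Write
$$F_\theta(z)=-\tfrac12\Big(\langle\theta,z\rangle^2+\mathrm i\sum_j\theta_jz_j^2\Big)\chi(z)-\mathrm i\langle\theta,z\rangle(1-\chi(z))+R_\theta(z).$$
The remainder $R_\theta$ is bounded and is $O(|z|^3)$ at the origin. It is continuous where all $z_j>-1$, and hence $\nu$-almost everywhere by Proposition 4.1. So $\nu_n(R_\theta)\to\nu(R_\theta)$.

Along a further subsequence,
$$\nu_n(zz^{\top}\chi)\to\nu(zz^{\top}\chi)+\Gamma,\qquad\nu_n(z_j(1-\chi))\to\nu(z_j(1-\chi))+\lambda_j .$$
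Fatou's lemma shows that $\Gamma$ is positive semidefinite. Applied to the nonnegative function $(1+z_j)(1-\chi)$, it also gives $\lambda_j\ge0$.

Hence $\nu_n(F_\theta)\to\psi(\theta)$, with $\psi$ as in (2.2). The last assertion of part 1 follows because convergence in law forces $S_{n,j}=O(1)$.

### 5.2 Sufficiency

Call a law *elementary* if it is of one of three kinds:

- **(G)** $D(gg^\top,0,0)$ with $g\in R^m$;
- **(D)** $D(0,\lambda,0)$;
- **(P)** the law with exponent $\psi(\theta)=c\int_0^\infty F_\theta(z_\mu(t))\,dt$, where $c>0$ and the $\mu_j$ are finitely supported in $(1/2,1)$ and need not be normalized.

**Lemma 5.1.** *Every member of $\mathcal D_m$ is a weak limit of finite convolutions of elementary laws.*

*Proof.* Only the part with $\rho\ne0$ needs an argument. The function $\mu\mapsto\int F_\theta(z_\mu(t))\,dt$ is $\rho$-integrable by (2.1).

Replace $\rho$ by the empirical measure of an independent sample from $\rho/\rho(\mathcal M_m)$, multiplied by $\rho(\mathcal M_m)$. By the law of large numbers and Fubini's theorem, for some realization the exponents converge for almost every $\theta$. This suffices for weak convergence. We may therefore take $\rho=c\delta_\mu$ with (2.1) finite.

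Such a $\mu$ has no atoms at $1/2$ or $1$. Restrict it to $[\frac12+\delta,1-\delta]$ and let $\delta\to0$. The exponents converge by dominated convergence, with majorant $C_\theta\varphi(|z_\mu(t)|)$.

Finally, approximate the restricted measures weakly by finitely supported measures on the same interval. A majorant is now $Ct^{-1+\delta}$ for $t<1$ and $Ct^{-1-2\delta}$ for $t>1$. ∎

The laws attainable with weak scalar channels are closed under convolution, by juxtaposing channels. They are closed under weak limits, by a diagonal argument. It remains to attain the elementary laws. In each case we use $n$ identical channels.

For (G), let the $j$-th prior be the point mass at $g_j/\sqrt n$. Then $l_n$ has exactly the required law.

For (D), let the $j$-th prior be $(1-\lambda_j/n)\delta_0+(\lambda_j/n)\delta_n$. With probability tending to one, all $x_i<n/4$. On this event the $j$-th component of $l_n$ tends to $-\lambda_j$. Condition (A) is clear in these two cases.

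For (P) we extend the computation of Ingster (1997). Define $T=T_n$ by $n\Phi(-T)=c$, so that $n\asymp Te^{T^2/2}$. Let the $j$-th prior put the mass
$$h_{j,a}=\mu_j(\{a\})\,e^{-(a-a^2/2)T^2}\tag{5.1}$$
at each point $aT$, and the remaining mass at $0$. Put $h=(\sum_ah_{j,a})_j$. Since $a-a^2/2\ge3/8$, we have $n|h|^2\to0$.

With $t=e^{-T(x-T)}$, formula (1.1) gives
$$Z_{n,i}(x)=z_\mu(t)-h,\qquad E_0z_\mu(t)=h .$$
In particular, (A) holds. On $[-\frac12,\infty)^m$ we have $|\nabla F_\theta(z)|\le C_\theta|z|$. Hence
$$n\,E_0\big|F_\theta(Z_{n,i})-F_\theta(z_\mu(t))\big|=O(n|h|^2)\to0 .$$

The density of $t$, multiplied by $n$, equals
$$\frac{n\Phi'(T)}{T}\exp\Big(-\frac{\log^2t}{2T^2}\Big).$$
This is uniformly bounded and tends to $c$ pointwise. By dominated convergence,
$$nE_0F_\theta(Z_{n,i})\to c\int_0^\infty F_\theta(z_\mu(t))\,dt .$$
This completes the proof of Theorem 1. ∎

## 6 Proof of Theorem 2

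### 6.1 Fixed and random numbers of signals

Fix $r\ge1$. Let $P$ and $Q_1,\dots,Q_r\ll P$ be probability measures depending on $n$, and put $\ell_j=dQ_j/dP$. Suppose that $\sum_jh_j\le1/2$ and $k_j=\lfloor nh_j\rfloor\to\infty$.

Let $R(k)$ be the law of $n$ independent observations, arranged in uniformly random order, of which $k_j$ have the law $Q_j$ and the rest have the law $P$. Put
$$R^*=\Big(\big(1-\textstyle\sum_jh_j\big)P+\sum_jh_jQ_j\Big)^n,\qquad s_j=nE_P\,\varphi\big(h_j(\ell_j-1)\big).$$

**Lemma 6.1.** *1. If all $s_j=O(1)$, then the total variation distance between $R(k)$ and $R^*$ tends to $0$.*

*2. If $r=1$ and $s_1\to\infty$, then the distance between $R(k)$ and $P^n$ tends to $1$.*

For Ingster's scalar model, compare Theorem 4 of Ingster (1997).

*Proof.* Fix a type $j$. Let $R_{N,b}$ be the law of $N$ shuffled observations, $b$ from $Q_j$ and $N-b$ from $P$. Call an event *increasing* if its indicator is a symmetric nondecreasing function of $\ell_j(x_1),\dots,\ell_j(x_N)$. The variable $\ell_j$ is stochastically larger under $Q_j$ than under $P$. So the $R_{N,b}$-probability of an increasing event is nondecreasing in $b$.

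The density of $R_{N,b}$ with respect to $P^N$ is a multiple of an elementary symmetric polynomial in the $\ell_j(x_i)$. Hence the distance $\Delta(N,b)$ between these two laws is attained on an increasing event. Evaluating that event under a binomial mixture gives, for $0<p\le h_j$ and $N\le n$,
$$\Delta(N,b)\,\Pr\{\mathrm{Bin}(N,p)\ge b\}\le d_{TV}\big(((1-p)P+pQ_j)^N,P^N\big)\le(s_jp/h_j)^{1/2}.\tag{6.1}$$
The last step bounds total variation by the Hellinger distance and uses $\varphi(tz)\le t\varphi(z)$ for $0\le t\le1$.

Put $b_j=k_j^{2/3}$ and $p=2b_j/N$. Then (6.1) gives $\Delta(N,b)\to0$, uniformly in $n/4\le N\le n$ and $b\le b_j$.

The measure $R^*$ is a multinomial mixture of the measures $R(k')$. With probability tending to one, $|k'_j-k_j|\le b_j$ for all $j$. Pass from $k$ to such a $k'$ one coordinate at a time. At each step, the two laws arise from $P^N$ and $R_{N,b}$ by the same randomization: adjoin the common non-null observations and shuffle. Here $N\ge n/4$ and $b\le b_j$. This proves part 1.

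For part 2, the product alternative with $p=h_1/2$ has $S_n\ge s_1/4\to\infty$. Its likelihood ratio test is therefore consistent, and the rejection region is increasing. Since $\mathrm{Bin}(n,p)\le k_1$ with probability tending to one, the same test is consistent against $R(k)$. ∎

### 6.2 Necessity

The compact group generated by $G_n^n$ and the permutations of the channels preserves $P_0$. It acts transitively on each $V_{n,j}$. Averaging tests over this group reduces the problem to $m$ simple alternatives, namely the uniform mixtures over the sets $V_{n,j}$.

Let $X_{n,j}$ be their likelihood ratios. By the minimax theorem, with a Lagrange multiplier $c$ for the level,
$$\beta_n(\alpha,V_n)=\max_{p,\;0\le c\le1/\alpha}\Big[E_0\min\Big(\sum_jp_jX_{n,j},c\Big)-c\alpha\Big].\tag{6.2}$$
The bracket is Lipschitz in $(p,c)$, uniformly in $n$. So convergence in law of the vector $(X_{n,j})_j$ implies convergence of (6.2).

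For each $j$, apply Lemma 6.1 with $r=1$ and $h=k_{n,j}/n$, taking for $Q$ the uniform mixture over $G_nw_{n,j}$. Pass to a subsequence on which each of the $m$ resulting sums $s$ is either bounded or tends to infinity.

If the sum tends to infinity, then $X_{n,j}\to0$ in probability, and this index drops out of (6.2) in the limit. If it is bounded, then $X_{n,j}$ differs by $o(1)$ in $L_1(P_0)$ from the likelihood ratio of a product prior. That prior has identical factors and bounded $S_n$, so it satisfies (A). Theorem 1, applied to the indices of the second kind, proves part 1.

### 6.3 Sufficiency

Call a law *orbital* if it is a weak limit of laws of log-likelihood ratios for uniform priors on orbits of compact orthogonal groups. Orbital laws are closed under convolution and weak limits.

We check that the elementary laws with $m=1$ are orbital.

- The laws (G) come from one-point orbits.
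- For (P), formula (5.1) gives $nh_{1,a}\asymp Te^{(1-a)^2T^2/2}\to\infty$ for each atom $a$. The computation of Section 5.2, applied to that atom alone, shows that the corresponding sum $s$ is bounded. By Lemma 6.1, the product prior can be replaced by a random permutation of a fixed vector that has $\lfloor nh_{1,a}\rfloor$ entries equal to $aT$ for each $a$.
- The law (D) is the limit, as $a\uparrow1$, of the laws (P) with $\mu=\delta_a$ and $c=\lambda(1-a)$.

By Lemma 5.1, every member of $\mathcal D_1$ is orbital.

Now let $D=D(u^2,\lambda,\rho)$, with exponent $\psi$. Let $X_t$ be the Lévy process whose exponent is (2.2) with $4u^2$, $2\lambda$, and the image of $\nu_\rho$ under $z\mapsto2z$. The law of $X_{1/n}$ belongs to $\mathcal D_1$, so it is orbital.

Put $f(x)=((1+e^x)/2)^{\mathrm i\theta}$. This function and its first two derivatives are bounded and continuous. The formula for the generator of $X$ gives
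$$n\big(Ef(X_{1/n})-1\big)\to2u^2\big(f''(0)-f'(0)\big)-2\lambda f'(0)+\int\big[f(\log(1+2z))-1-2zf'(0)\big]\nu_\rho(dz).$$
Since $f'(0)=\mathrm i\theta/2$ and $f''(0)-f'(0)=-(\theta^2+\mathrm i\theta)/4$, the right side equals $\psi(\theta)$.

Choose an orbit $G_nw_n$ whose log-likelihood ratio has a law within $n^{-2}$ of that of $X_{1/n}$, in the bounded Lipschitz metric. Let each of $n$ channels independently carry a uniform point of this orbit with probability $1/2$. The characteristic function of $l_n$ then tends to $e^{\psi(\theta)}$. In particular, $S_n=O(1)$.

Lemma 6.1 and (6.2), with $k_n=\lfloor n/2\rfloor$, give $\beta_n(\alpha,V_n)\to\beta(\alpha;D)$. This completes the proof of Theorem 2. ∎

## 7 Proofs of the corollaries and of Remark 2.1

**Corollary 2.1.** The function $w\mapsto\log z_\mu(e^{-w})$ is convex, with slope in $[1/2,1]$. Its inverse $w_\mu$ is therefore concave, with slope in $[1,2]$. By the definition of $\nu_\rho$,
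$$\bar\nu(y)=\int e^{-w_\mu(\log y)}\rho(d\mu).$$
Part 1 follows, because mixtures of log-convex functions are log-convex.

Part 1 gives $\bar\nu(y)\ge\bar\nu(1)/y$ for $y\le1$ and $\bar\nu(y)\ge\bar\nu(1)/y^2$ for $y\ge1$. So $\nu_\rho$ has infinite mass and $\int_{z>1}z^2\,d\nu_\rho=\infty$. An infinitely divisible law has a finite exponential moment of a given order exactly when its Lévy measure has one away from the origin (Sato, 1999, Theorem 25.3). This gives part 2. ∎

**Corollary 2.2.** Suppose that $\nu_n(z^2)=u_n^2$ is bounded. Then $\nu_\rho(z^2)<\infty$, and so $\rho=0$ by the previous proof. The same bound gives $\lambda=0$, by uniform integrability, and $\Gamma\le\liminf u_n^2$. The inequality for $\beta_n$ follows by passing to subsequences; it is trivial when $u_n\to\infty$.

In part 2, the assumption and independence give $\nu_n(z>C-1)\to0$. Thus $\bar\nu$ vanishes somewhere, and $\rho=0$ by Corollary 2.1. ∎

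**Corollary 2.3.** Let $\hat D_n(\theta;x)$ denote the product of conditional characteristic functions. By bounded convergence,
$$E_0\int|\hat D_n(\theta;x)-\hat D(\theta)|\,e^{-\theta^2}d\theta\to0 .$$
We can therefore choose data $x^{(n)}$ at which both this integral and the maximum in the statement tend to zero.

Freeze the posterior laws $\pi_{n,i}$ at $x^{(n)}$. Their product satisfies (A), and its log-likelihood ratio has characteristic function $\hat D_n(\cdot\,;x^{(n)})$. These laws converge to $D$. So $D\in\mathcal D_1$ by Theorem 1, and $\hat D$ has no zeros.

We now use the principle of conditioning (Jakubowski, 1986). If the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, then the characteristic function of the row sum converges to that constant. Hence $l_n$ converges in law to $D$. ∎

**Remark 2.1.** Suppose that $\bar\nu(e^x)=R(x)$, where $R(x)=\int_{[1,2]}e^{-\tau x}\eta(d\tau)$. Put $G(w)=\int e^{aw}\mu(da)$. Both functions are entire, and $R(\log G(w))=e^{-w}$ for real $w$.

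Since $\mu$ is not a point mass, Hadamard's factorization theorem shows that $G$ has a zero $w_0$, of some order $k$. Continuing the identity around $w_0$ shows that $R$ has period $2\pi\mathrm ik$. So $\eta$ is carried by the finite set $k^{-1}\mathbb Z\cap[1,2]$. Consequently $|R(x)|\to\infty$ as $\operatorname{Re}x\to-\infty$. Letting $w\to w_0$ in the identity gives a contradiction. ∎
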